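# On the size of semidefinite Dantzig games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dantzig (1951) encoded a linear program with $n$ variables and $m$ inequalities in a symmetric zero-sum game of order $n+m+1$. Elliott, Ickstadt, Theobald and Tsigaridas (2026) reduced semidefinite programs to semidefinite games of essentially the same order. A strategy of order $d$ in such a game has about $d^2/2$ coordinates, so that $m$ linear equations fit into order $O(\sqrt m)$. We ask whether inequalities can be compressed as well.

We show that they cannot. Any reduction to a semidefinite game with strategies of orders $d_1$ and $d_2$ has $d_1+d_2\ge n+m+2$, and a symmetric game needs order $n+m+1$. This holds even if the payoffs and the recovery of the solution are arbitrary rational functions, and only generic linear programs have to be solved. Both bounds are attained. The proofs rest on (i) the uniqueness of the central path, (ii) a divisibility theorem obtained from sign changes of Puiseux series, and (iii) truncations of the Lagrangian. Exactness is essential: a symmetric matrix game of order $k$ can be solved to any inverse polynomial accuracy by one semidefinite game of order $k^{3/4+o(1)}$ with payoffs affine in the data.

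## 1. Introduction

Linear programs and zero-sum matrix games can be reduced to each other. For a program with $n$ variables and $m$ inequalities, Dantzig [9] used a symmetric game of order $n+m+1$, which fails on certain degenerate programs. Adler [1], Brooks and Reny [7], von Stengel [20], and recently Adler and von Stengel [2] gave reductions that always work. The games in [2, 7, 20] use a bound $M$ on the solutions. They have $n+m+1$ columns and at most one more row, and they are no longer symmetric.

In the semidefinite games of Ickstadt, Theobald and Tsigaridas [14], the strategies are density matrices. Dantzig's construction was carried over to these games in [14], and to conic games by Dimou [10]. Elliott, Ickstadt, Theobald and Tsigaridas [11] then introduced the modified semidefinite Dantzig game $G_M$. For a semidefinite program (SDP) of order $n$ with $m$ inequalities, it decides whether strongly optimal solutions exist and recovers them if they do. Its strategies have orders $n+m+2$ and $n+m+1$.

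The game $G_M$ stores the $m$ multipliers on the diagonal of a matrix and leaves most entries unused. This looks wasteful. For equality constraints, the off-diagonal entries can be put to use, and $m$ equations require only order $O(\sqrt m)$ (Lemma 4.5). Our goal is to determine how small a semidefinite Dantzig game can be.

We allow reductions of a very general kind. Arithmetic operations and zero tests are free, a sign test costs one unit, and games may be solved adaptively. A game with strategies of orders $d_1,d_2$ costs $d_1+d_2-2$ units, and a symmetric game of order $d$ costs $d-1$ units. Theorem 3.6 shows that every reduction costs at least $n+m$. Theorem 4.2 attains this cost with a game of half the size of $G_M$, and also with a symmetric game. Hence Dantzig's order is exactly the minimum for symmetric games, even for linear programs and with semidefinite strategies available; see Corollary 4.4.

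We know of no earlier lower bound for such reductions. The closest results are of two kinds. Gouveia, Robinson and Thomas [13] showed that a semidefinite lift of an $N$-dimensional polytope has order at least $N+1$. That result concerns one fixed spectrahedron, whereas in a reduction the constraints vary with the data and can be enforced by the opponent. Rabin [18] showed that $N$ sign tests are needed to verify that $N$ numbers are positive; see also [17]. That result does not cover the algebraic functions computed by games. Our Theorem 3.3 extends both. Its counting of orderings comes from Bröcker's theory of fans [3]. The new point is that the uniqueness of the central path carries this count through the solution of a game.

Finally, Theorem 5.1 shows that compression becomes possible once a small error is allowed. Its proof places all iterations of an interior point method in a single small matrix.

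The rest of the paper is organized as follows. Section 2 collects the definitions. Section 3 proves the lower bound, and Section 4 constructs games that attain it. Section 5 treats approximate solutions. Section 6 gives further examples, and Section 7 lists open questions.

## 2. Preliminaries

We write $\mathcal S_n$ for the real symmetric $n\times n$ matrices, $\mathcal S_n^+$ for the positive semidefinite ones, and $\mathbf 1$ for the all-ones vector. Let $[n]=\{1,\dots,n\}$. A *density matrix* is a positive semidefinite matrix of trace one.

### 2.1. Semidefinite programs and solution bounds

A *pair of size* $(n,m)$ is given by $A_1,\dots,A_m,C\in\mathcal S_n$ and $b\in\mathbb R^m$. It consists of the programs

$$
\begin{aligned}
\mathcal P&:\ \inf\{\langle C,X\rangle:\ \langle A_i,X\rangle\ge b_i \text{ for } i\in[m],\ X\succeq0\},\\
\mathcal D&:\ \sup\{b^Ty:\ \textstyle\sum_i y_iA_i\preceq C,\ y\ge0\}.
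\end{aligned}
$$

Linear programs are the pairs with diagonal matrices. Feasible points $X,y$ with equal objective values are *strongly optimal*. Such points exist if both programs are strictly feasible. They are the saddle points on $\mathcal S_n^+\times\mathbb R^m_+$ of the Lagrangian

$$
\mathcal L(X,y)=\langle C,X\rangle+b^Ty-\sum_i y_i\langle A_i,X\rangle .
$$

We use three notions from [11].

- The *auxiliary program* minimizes $w$ over $X\succeq 0$, $y\ge0$, $w\ge0$ subject to
$$
\langle A_i,X\rangle+w\ge b_i,\qquad \sum_i y_iA_i-wI\preceq C,\qquad \langle C,X\rangle-b^Ty\le w. \tag{2.1}
$$
- A number $M>0$ is a *solution bound* if some optimal solution of (2.1) has $\operatorname{tr}X+\mathbf 1^Ty+1\le M$, or if the infimum is not attained.
- The *constraint qualification* holds if strongly optimal solutions exist or one program has a strictly unbounded direction. For $\mathcal P$, such a direction is a matrix $W\succeq0$ with $\langle C,W\rangle<0$ and $\langle A_i,W\rangle>0$ for all $i$.

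### 2.2. Semidefinite games

A zero-sum semidefinite game of *format* $d_1\times d_2$ is a bilinear form $p$ on $\mathcal S_{d_1}\times\mathcal S_{d_2}$. The players choose density matrices $X$ and $Y$, and the first player receives $p(X,Y)$. Since traces equal one, any biaffine payoff function can be written in this way.

For the lower bound we also allow *side constraints*. These are arbitrarily many homogeneous linear equations on the strategy of either player, which some positive definite strategy must satisfy. A game is *symmetric* if the two strategy sets coincide and $p(X,Y)=-p(Y,X)$.

We treat both types of games in a common notation. For a symmetric game, let $\mathcal Z$ be the strategy set and $\omega=p$. For a general game, let $\mathcal Z$ be the set of matrices $Z=\operatorname{diag}(X,Y)$ formed from pairs of strategies, and put

$$
\omega(Z,Z')=p(X,Y')-p(X',Y).
$$

In both cases $\omega$ is skew-symmetric. The matrix $Z\in\mathcal Z$ consists of optimal strategies if and only if

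$$
\omega(Z,Z')\ge0\quad\text{for all }Z'\in\mathcal Z. \tag{2.2}
$$

We then call $Z$ an *equilibrium*.

### 2.3. Reductions

**Definition 2.1.** A *game algorithm* with $N$ real inputs is a finite rooted tree. Each inner node performs one of the following steps on numbers obtained earlier.

| Step | Cost |
|---|---|
| Introduce a real constant, or apply $+,-,\times,\div$ | $0$ |
| Branch on whether a number is zero | $0$ |
| Branch on the sign of a number | $1$ |
| Obtain an equilibrium of a game of format $d_1\times d_2$ | $d_1+d_2-2$ |
| Obtain an equilibrium of a symmetric game of order $d$ | $d-1$ |

The payoffs and side constraints of a game are given by earlier numbers, and any equilibrium may be returned. A run breaks down if it divides by zero or if its side constraints admit no positive definite strategy. Otherwise it ends in a leaf, which gives an answer and may output computed numbers. The *cost* of the algorithm is the largest total cost of a path.

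The algorithm *solves* a pair if every run on its data ends in a leaf, reports correctly whether strongly optimal solutions exist, and in that case outputs the optimal value. A *single-game reduction* uses one game without side constraints, and no sign test.

Sign tests must be charged, since otherwise a linear program could be solved by trying all bases. The game $G_M$ has value zero if and only if strongly optimal solutions exist, and these are then recovered by a division [11, Theorem 3.6]. Thus it is a single-game reduction of cost $2(n+m)+1$ that solves all pairs with solution bound $M$.

### 2.4. Puiseux series

We work in the field

$$
\mathbb K_N=\bigcup_{e\ge1}\mathbb R((t_1^{1/e}))\cdots((t_N^{1/e})).
$$

It is ordered so that each $t_i$ is positive and smaller than all positive elements of $\mathbb K_{i-1}$, where $\mathbb K_0=\mathbb R$. A nonzero series $a=\sum_\gamma a_\gamma t^\gamma$ has the sign of its dominant term. The exponent of that term is denoted by $\operatorname{val}(a)\in\mathbb Q^N$.

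The field $\mathbb K_N$ is henselian with residue field $\mathbb R$ and divisible value group, hence real closed [12]. By the transfer principle [6], true first-order statements over $\mathbb R$ remain true over $\mathbb K_N$. In particular, a game algorithm that is correct on a semialgebraic class of real inputs is correct on the corresponding inputs over $\mathbb K_N$.

Let $\Gamma$ be a group with $\mathbb Z^N\subseteq\Gamma\subseteq\frac1e\mathbb Z^N$. Then $\Gamma\cong\mathbb Z^N$, so it has exactly $2^N$ characters $\chi:\Gamma\to\{\pm1\}$. The series with all exponents in $\Gamma$ form a subfield $\mathbb K_\Gamma$. Each character defines an automorphism

$$
\sigma_\chi\Big(\sum_\gamma a_\gamma t^\gamma\Big)=\sum_\gamma\chi(\gamma)\,a_\gamma t^\gamma
$$

of $\mathbb K_\Gamma$ over $\mathbb R$. For $a\neq 0$, it satisfies

$$
\operatorname{sign}\sigma_\chi(a)=\chi(\operatorname{val}a)\,\operatorname{sign}a. \tag{2.3}
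$$

The $2^N$ points $\varepsilon t=(\varepsilon_1t_1,\dots,\varepsilon_Nt_N)$ with $\varepsilon\in\{\pm1\}^N$ are called *test points*. No nonzero real polynomial vanishes at a test point.

## 3. The lower bound

We first specify which equilibrium is returned to an algorithm. Consider a game $(\mathcal Z,\omega)$, and let $d$ be the order of the matrices in $\mathcal Z$. Let $\mathcal T$ be the space of symmetric matrices of the same block form whose blocks have trace zero and satisfy the side constraints.

**Definition 3.1.** For $\mu>0$, a positive definite $Z\in\mathcal Z$ is a *$\mu$-center* if

$$
\omega(Z,W)=\mu\langle Z^{-1},W\rangle\quad\text{for all }W\in\mathcal T. \tag{3.1}
$$

These points form the usual central path; compare [16].

**Lemma 3.2.** *Over any real closed field, a game has exactly one $\mu$-center $Z$. For all $Z'\in\mathcal Z$,*

$$
\omega(Z,Z')=\mu\big(\langle Z^{-1},Z'\rangle-d\big)\ge-\mu d. \tag{3.2}
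$$

*Proof.* By transfer, it suffices to work over $\mathbb R$. Map $Z\in\mathcal Z$ to the unique minimizer of $\omega(Z,\cdot)-\mu\log\det(\cdot)$ over the positive definite elements of $\mathcal Z$. This map is continuous, so it has a fixed point by Brouwer's theorem. A fixed point satisfies (3.1).

If $Z_1,Z_2$ are $\mu$-centers and $W=Z_1-Z_2$, then

$$
0=\omega(W,W)=\mu\langle Z_1^{-1}-Z_2^{-1},W\rangle=-\mu\operatorname{tr}(Z_1^{-1}WZ_2^{-1}W).
$$

Hence $W=0$. Finally, (3.2) is (3.1) with $W=Z'-Z$. ∎

From now on let $\mu=t_{N+1}\in\mathbb K_{N+1}$. On the ring of series without negative powers of $\mu$, setting $\mu=0$ defines a homomorphism $\pi$ to $\mathbb K_N$ that preserves weak inequalities.

Consider a game with data in $\mathbb K_N$. The entries of its $\mu$-center $Z$ have absolute value at most one, so they lie in this ring. Applying $\pi$ to (3.2) shows that $\pi(Z)$ is an equilibrium over $\mathbb K_N$. The *central run* of an algorithm on a test point is the run in which every game is answered by $\pi(Z)$. It is determined by the test point.

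**Theorem 3.3 (Divisibility theorem).** *Consider a game algorithm with $N$ inputs and cost $c$, and fix a leaf. The set of $\varepsilon\in\{\pm1\}^N$ for which the central run on $\varepsilon t$ ends in this leaf is a disjoint union of cosets of subgroups, each with at least $2^{N-c}$ elements.*

*In particular, if $c\le N$, then the size of this set is divisible by $2^{N-c}$.*

**Example 3.4.** The positive orthant contains exactly one test point. Thus deciding whether $x_1,\dots,x_N\ge0$ costs at least $N$. This is attained by the game of format $(N+1)\times1$ with payoff matrix $\operatorname{diag}(0,-x_1,\dots,-x_N)$.

The equations $x_i=z_i^2$ describe the orthant without any inequality. So it is not enough to count the inequalities that define an equilibrium. The uniqueness in Lemma 3.2 is what excludes such descriptions.

*Proof of Theorem 3.3.* Suppose that the central run on $\varepsilon t$ ends in the given leaf. Its *transcript* is the list consisting of $\varepsilon t$, the number $\mu$, and the $\mu$-centers of all games in the run. Let $\Gamma\subset\mathbb Q^{N+1}$ be the group generated by all exponents that occur in the entries of the transcript. These exponents have a common denominator, and $\Gamma$ contains $\mathbb Z^{N+1}$. Hence $\Gamma$ has $2^{N+1}$ characters. Every number computed in the run lies in $\mathbb K_\Gamma$.

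Let $H$ be the set of characters $\chi$ for which $\sigma_\chi$ preserves the signs of

- the number $\mu$,
- the numbers whose sign is tested in the run, and
- all principal minors of the $\mu$-centers.

By (2.3), each of these conditions has the form $\chi(\gamma)=1$. Thus $H$ is a group.

We count the conditions that are needed. Let $X$ be a block of order $k$ in one of the centers. Its largest diagonal entry lies in $[1/k,1]$. So this entry has valuation zero and stays positive under every $\sigma_\chi$. Move it to the first position. By Sylvester's criterion, $\sigma_\chi(X)$ is positive definite as soon as the other $k-1$ leading principal minors keep their signs. All principal minors then keep their signs. Consequently, each step of the run contributes at most as many conditions as it costs, and $\mu$ contributes one more. It follows that

$$
|H|\ge2^{(N+1)-(c+1)}=2^{N-c}.
$$

Let $\chi\in H$, and put $\bar\chi=(\chi(e_1),\dots,\chi(e_N))$, where the $e_i$ are the unit vectors. We claim that $\sigma_\chi$ maps the central run and the transcript of $\varepsilon$ to those of $\bar\chi\varepsilon$.

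This follows by induction along the run. Arithmetic operations and zero tests commute with a field automorphism. Sign tests have the same outcome by the definition of $H$. Now let $Z$ be the center of a game in the run, and apply $\sigma_\chi$ to the data of this game. The matrix $\sigma_\chi(Z)$ is positive definite and satisfies the linear equations of the new strategy set. Condition (3.1) says that a certain linear form lies in the span of the equations of $\mathcal T$. This rank condition is preserved by $\sigma_\chi$, and $\sigma_\chi(\mu)=\mu$. By Lemma 3.2, $\sigma_\chi(Z)$ is therefore *the* $\mu$-center of the new game. Since $\sigma_\chi$ commutes with $\pi$, the claim follows.

Next, the homomorphism $\chi\mapsto\bar\chi$ is injective on $H$. Indeed, if $\bar\chi$ is trivial, then $\sigma_\chi$ fixes the transcript by the claim. So $\chi$ is trivial on every exponent in the transcript, and these exponents generate $\Gamma$.

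Thus $\{\bar\chi\varepsilon:\chi\in H\}$ is a coset with at least $2^{N-c}$ elements, all of which lead to the given leaf. The maps $\sigma_\chi$ change neither the exponents nor the valuation of a series. Hence every element of this coset gives rise to the same $\Gamma$, the same $H$ and the same coset. Any two of the cosets are therefore equal or disjoint. ∎

**Remark 3.5.** It does not help an algorithm to be promised equilibria of maximal rank. If $Z'$ is any equilibrium, then $\omega(Z,Z')\le0$, and (3.2) gives $Z'\preceq dZ$. Hence $Z'\preceq d\,\pi(Z)$, so $\pi(Z)$ already has maximal rank. The proof also applies without change to complex Hermitian strategies.

We can now prove our main result.

**Theorem 3.6 (Lower bound).** *Let $n,m\ge1$ and $M>1$. Suppose that a game algorithm solves all pairs of size $(n,m)$ that have solution bound $M$, satisfy the constraint qualification, and lie outside some algebraic hypersurface. Then its cost is at least $n+m$.*

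*If it only has to solve those of these pairs in which both programs are strictly feasible, then its cost is at least $n+m-1$.*

*Both statements also hold within the class of linear programs.*

*Proof.* Put $J=\operatorname{diag}(1,-1,\dots,-1)$ and $E=\operatorname{diag}(1,0,\dots,0)$. We choose affine coordinates $x_1,\dots,x_N$ on the space of data, starting with

$$
x_j=C_{jj}\quad(j\in[n]),\qquad x_{n+i}=-b_i\quad(i\in[m]).
$$

The remaining coordinates are the off-diagonal entries of $C$ and the entries of the matrices $A_i-J$. For linear programs, the off-diagonal coordinates are omitted. This change of coordinates costs nothing.

Write $o(t_1)$ for quantities that are infinitesimal relative to $t_1$. At the test point $\varepsilon t$ we have

$$
C=\varepsilon_1t_1E+o(t_1),\qquad A_i=J+o(t_1),\qquad \beta:=\|b\|_\infty=o(t_1).
$$

No test point lies on the excluded hypersurface. We show that every test point satisfies the other two assumptions, and we determine when the optimal value is zero.

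*Case $\varepsilon_1=-1$.* Here $E$ is a strictly unbounded direction for $\mathcal P$. So the constraint qualification holds, and strongly optimal solutions do not exist.

The point $(X,y,w)=(0,0,2t_1)$ is feasible for (2.1). The first diagonal entry of the matrix inequality in (2.1) gives $w\ge t_1+\frac12\mathbf 1^Ty$. Hence a feasible point with $w\le2t_1$ has $\mathbf 1^Ty\le2t_1$, and it stays feasible when $X$ is replaced by $0$. The infimum can thus be taken over a closed and bounded semialgebraic set. It is attained with $X=0$ and infinitesimal $y$, so $M$ is a solution bound.

*Case $\varepsilon_1=1$.* The matrix $I+nE$ is strictly feasible for $\mathcal P$. Every $y\ge0$ with $\mathbf 1^Ty=t_1/2$ satisfies

$$
C-\sum_iy_iA_i=\tfrac12t_1I+o(t_1)\succeq\tfrac13t_1I. \tag{3.3}
$$

So both programs are strictly feasible, and there are strongly optimal solutions $X^*,y^*$.

The first diagonal entry of the dual constraint gives $\mathbf 1^Ty^*\le2t_1$. The matrix $2\beta E$ is feasible for $\mathcal P$ with objective value $2\beta t_1$. For $y$ as in (3.3), we get

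$$
\tfrac13t_1\operatorname{tr}X^*\le\Big\langle C-\sum_iy_iA_i,X^*\Big\rangle\le\langle C,X^*\rangle-b^Ty\le3\beta t_1 .
$$

Thus $X^*$ and $y^*$ are infinitesimal, and $M$ is a solution bound. There are three possibilities for the optimal value.

- If some $b_i>0$, then $y=\frac12t_1e_i$ shows that the value is positive.
- If $b<0$ and some $C_{jj}<0$, then a small positive multiple of $e_je_j^T$ shows that the value is negative.
- If $b<0$ and all $C_{jj}>0$, then $C\succ0$ by diagonal dominance. So $X=0$ and $y=0$ are strongly optimal, and the value is zero.

Append a zero test to the algorithm, and let it accept if strongly optimal solutions exist and the value is zero. The accepted test points are exactly those with $\varepsilon_1=\dots=\varepsilon_{n+m}=1$. There are $2^{N-n-m}$ of them. By Theorem 3.3, they include a coset with at least $2^{N-c}$ elements. Hence $c\ge n+m$.

For the second statement, the algorithm is only known to be correct when $\varepsilon_1=1$. The coset through $\varepsilon=\mathbf 1$ is a subgroup, and at least half of its elements have $\varepsilon_1=1$. Hence $2^{N-c-1}\le2^{N-n-m}$. ∎

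The theorem also covers algorithms that are only required to work on rational data. The set of real inputs on which such an algorithm fails is semialgebraic and has no rational point, so it lies in a hypersurface.

## 4. Games of optimal size

Restricting the Lagrangian to bounded sets is a standard way to obtain a game; compare [4]. We use it in the following form. Let $\Lambda=\mathbb R^m_+$, or let $\Lambda=\mathbb R^m$ if the constraints of $\mathcal P$ are equations.

**Lemma 4.1.** *Let $X^*,y^*$ be strongly optimal. Let $\mathcal X$ and $\mathcal Y$ be compact convex neighborhoods of $X^*$ in $\mathcal S_n^+$ and of $y^*$ in $\Lambda$. Then every saddle point $(X,y)$ of $\mathcal L$ on $\mathcal X\times\mathcal Y$ is strongly optimal.*

*Proof.* Both $(X,y)$ and $(X^*,y^*)$ are saddle points on $\mathcal X\times\mathcal Y$, so $(X,y^*)$ is one as well. Thus $y^*$ is a local, and hence global, maximizer of the affine function $\mathcal L(X,\cdot)$ on $\Lambda$. This means that $X$ is feasible and

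$$
\langle C,X\rangle=\mathcal L(X,y^*)=\mathcal L(X^*,y^*).
$$

The argument for $y$ is the same. ∎

We define two games without side constraints. Their payoffs are linear in the data.

The game $G_M^{\mathrm{lag}}$ has format $(m+1)\times(n+1)$. Let $y$ be $M$ times the first $m$ diagonal entries of the first player's strategy. Let $X$ be $M$ times the leading $n\times n$ block of the second player's strategy. The payoff is $\mathcal L(X,y)$. Thus the players in effect choose $y\ge0$ with $\mathbf 1^Ty\le M$, and $X\succeq0$ with $\operatorname{tr}X\le M$.

The game $G_M^{\mathrm{sym}}$ is symmetric of order $n+m+1$. A strategy determines $X$ from its leading $n\times n$ block and $y$ from the next $m$ diagonal entries, again multiplied by $M$. The resulting points $z=(X,y)$ range over

$$
\Omega_M=\{(X,y):\ X\succeq0,\ y\ge0,\ \operatorname{tr}X+\mathbf 1^Ty\le M\}.
$$

The payoff is

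$$
p(z,z')=\mathcal L(X',y)-\mathcal L(X,y').
$$

In the linear case, $\Omega_M$ is the strategy set of the column player of Brooks and Reny [7]. Giving it to both players retains Dantzig's symmetry.

**Theorem 4.2 (Optimal games).** *Consider a pair with solution bound $M$. Let $(X,y)$ come from any equilibrium of $G_M^{\mathrm{lag}}$ or of $G_M^{\mathrm{sym}}$. The following are equivalent.*

1. *Strongly optimal solutions exist.*
2. *$X$ and $y$ are strongly optimal.*
3. $\langle C,X\rangle=b^Ty$.

**Example 4.3.** Let $n=m=1$, with scalar data $a,b,c$. Then $G_M^{\mathrm{sym}}$ is the matrix game

$$
M\begin{pmatrix}0&aM-b-c&-c\\ b+c-aM&0&b\\ c&-b&0\end{pmatrix}.
$$

Take $a=b=1$ and $c=0$. Dantzig's game has an optimal strategy that puts all weight on the primal variable and gives no solution. For $M=3$, the optimal mixed strategies of the game above are $(q,0,1-q)$ with $\frac13\le q\le1$. Each gives strongly optimal solutions $X=3q$, $y=0$.

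*Proof of Theorem 4.2.* Statement 2 clearly implies 1 and 3.

Let $\alpha,\beta\ge0$ be the smallest numbers with $\langle A_i,X\rangle+\alpha\ge b_i$ for all $i$ and $\sum_iy_iA_i-\beta I\preceq C$. In $G_M^{\mathrm{lag}}$, the best responses to $X$ and to $y$ give the payoffs $\langle C,X\rangle+M\alpha$ and $b^Ty-M\beta$. At an equilibrium, these coincide. In $G_M^{\mathrm{sym}}$, the value is zero, so

$$
0=\min_{z'\in\Omega_M}p(z,z')=b^Ty-\langle C,X\rangle-M\max(\alpha,\beta).
$$

In both games, statement 3 forces $\alpha=\beta=0$ and thus implies 2.

Now assume 1. Since $M$ is a solution bound, there is a strongly optimal $z^*=(X^*,y^*)$ with $\operatorname{tr}X^*+\mathbf 1^Ty^*<M$. For $G_M^{\mathrm{lag}}$, statement 2 follows from Lemma 4.1.

In $G_M^{\mathrm{sym}}$, both $z$ and $z^*$ are optimal, so $p(z,z^*)=0$. Thus $z^*$ minimizes the affine function $p(z,\cdot)$ on $\Omega_M$, which is a neighborhood of $z^*$ in $\mathcal S_n^+\times\mathbb R^m_+$. Hence $\mathcal L(X',y)\ge\mathcal L(X,y')$ for all $X'\succeq0$ and $y'\ge0$. This says that $(X,y)$ is a saddle point of $\mathcal L$. ∎

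These games give the conclusions of the bounded case in [11]. Unlike $G_M$, they are not designed to produce an unbounded direction when strongly optimal solutions do not exist.

Statement 3 is a zero test, so both games are single-game reductions. Together with Theorem 3.6, this answers our question.

**Corollary 4.4 (The size of a Dantzig game).** *Let $n,m\ge1$ and $M>1$. Consider the single-game reductions that solve all pairs of size $(n,m)$ with solution bound $M$.*

1. *The minimum of $d_1+d_2$ over all formats $d_1\times d_2$ is $n+m+2$.*
2. *The minimum order of a symmetric game is $n+m+1$.*

*The minima are the same if only generic linear programs have to be solved.*

Equality constraints behave differently.

**Lemma 4.5.** *Consider SDPs of order $n$ with $m$ equations $\langle A_i,X\rangle=b_i$. Suppose that they have strongly optimal solutions with $\operatorname{tr}X^*<M$ and $\|y^*\|<M$. Let $\rho(\rho+1)/2>m$.*

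*Then there is a game of format $\rho\times(n+1)$, without side constraints and with payoffs linear in the data, such that a fixed linear map sends every optimal strategy of the second player to a primal optimal solution.*

*Proof.* The density matrices of order $\rho$ form a convex set of dimension at least $m$. Some affine image $\mathcal Y\subset\mathbb R^m$ of this set contains the ball of radius $M$ about the origin. Use the payoff $\mathcal L$ with $y\in\mathcal Y$ and with $X$ as in $G_M^{\mathrm{lag}}$, and apply Lemma 4.1. ∎

For bounded data, slack variables and Lemma 4.5 turn a pair of size $(n,m)$ into a game of format $O(\sqrt m)\times(n+m+1)$. So inequalities can be moved from one player to the other. This is why Corollary 4.4 concerns the sum of the orders.

## 5. Smaller games for approximate solutions

For a linear program, $G_M^{\mathrm{sym}}$ is a matrix game with a skew-symmetric payoff matrix $P$ of order $k=n+m+1$. Finding an exact optimal strategy for every skew-symmetric $P$ of order $k$ costs at least $k-1$, even if the entries lie in $[-1,1]$.

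To see this, take the first row $(0,x_1,\dots,x_{k-1})$, the opposite first column, and zeros elsewhere. If all $x_i$ are positive, the first pure strategy is the only optimal one. If some $x_i$ is negative, it is not optimal. Comparing the output with this strategy takes only zero tests, so Theorem 3.3 applies.

Call a probability vector $x$ *$\delta$-optimal* if $P^Tx\ge-\delta\mathbf 1$.

**Theorem 5.1 (Approximate compression).** *Let $k\ge2$ and $0<\delta<\frac12$, and put $S=k^{3/2}\log(k/\delta)$. There is a semidefinite game without side constraints, with payoffs affine in $P$ and with*

$$
d_1+d_2\le S^{1/2+o(1)}\qquad(S\to\infty),
$$

*that has the following property. For every skew-symmetric $P\in[-1,1]^{k\times k}$, a fixed linear map sends each optimal strategy of the second player to a $\delta$-optimal strategy of $P$.*

In particular, order $k^{3/4+o(1)}$ suffices whenever $\log(1/\delta)=k^{o(1)}$.

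The proof combines known ideas. Tarasov and Vyalyi [21] simulated arithmetic circuits by SDPs. We use instead a local exactness argument for semidefinite relaxations, in the spirit of Cifuentes, Agarwal, Parrilo and Thomas [8]. We pack many scalar products into one matrix product by the construction of Behrend [5] and Ruzsa and Szemerédi [19].

**Definition 5.2.** Let $z=(z_0,\dots,z_T)$ be blocks of unknowns. A *product of level* $j$ is a coordinate of one of $z_0,\dots,z_{j-1}$, its first factor, times a coordinate of $z_j$, its second factor. A *layered system* has the form

$$
F_P(z,w(z))=0,
$$

where $w(z)$ is a list of such products and $F_P$ is an affine map with coefficients affine in $P$. The equations form groups $0,\dots,T$. Group $j$ has $\dim z_j$ equations and involves only $z_0,\dots,z_j$ and products of level $j$.

Group $j$ is thus a square linear system for $z_j$. The layered system is *regular* on a compact set of parameters if, for every $P$ in that set, all these successive linear systems are nonsingular.

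**Lemma 5.3.** *Consider a regular layered system with at most $S$ unknowns and at most $S$ products. There is a game without side constraints, with payoffs affine in $P$ and $d_1+d_2\le S^{1/2+o(1)}$, such that a fixed linear map sends every optimal strategy of the second player to the solution $z^*=z^*(P)$.*

*Proof.* After adding at most $S$ products that occur in no equation, we may assume that every unknown is a factor of some product.

By Behrend's theorem, $[r]$ has a subset $B$ of size $r^{1-o(1)}$ without three-term arithmetic progressions. Choose $r=S^{1/2+o(1)}$ with $r|B|\ge2S$. Label the products by distinct pairs $(i,u)\in[r]\times B$.

Let $\eta>0$ be a small constant, to be fixed below. We define $3r\times3r$ matrices $U(z)$ and $V(z)$. For a product of level $j$ with label $(i,u)$, set

$$
U_{i,\,i+u}=\eta^{2j-1}\cdot(\text{first factor}),\qquad V_{i+u,\,i+2u}=\eta^{2j}\cdot(\text{second factor}).
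$$

All other entries are zero. In $B$, the equation $u'+u''=2u$ forces $u'=u''=u$. Hence $(UV)_{i,i+2u}$ equals $\eta^{4j-1}$ times the product.

The $3r\times6r$ matrix $R(z)=(U^T\ \ V)$ is an injective linear function of $z$, and $UV$ is a block of $R^TR$. Reading off the entries above and dividing by $\eta^{4j-1}$ defines a linear map $\hat w$ on $\mathcal S_{6r}$ with $\hat w(R^TR)=w(z)$. Let $\mathcal M\subset\mathcal S_{9r}$ be the affine space of matrices

$$
\mathbf X=\begin{pmatrix}I&R(z)\\R(z)^T&W\end{pmatrix},
$$

and consider the SDP

$$
\min\{\operatorname{tr}W:\ \mathbf X\in\mathcal M,\ \ F_P(z,\hat w(W))=0,\ \ \mathbf X\succeq0\}. \tag{5.1}
$$

It has $O(r^2)$ equations, with coefficients affine in $P$.

Put $\varphi(z)=\operatorname{tr}R(z)^TR(z)$. Its gradient with respect to $z_j$ at $z^*$ is $O(\eta^{4j})$. The Jacobian of $F_P(z,w(z))$ at $z^*$ is block triangular, has nonsingular diagonal blocks, and does not depend on $\eta$. So there is a unique $\lambda=(\lambda_0,\dots,\lambda_T)$ for which

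$$
q(z)=\varphi(z)+\lambda^TF_P(z,w(z))
$$

is stationary at $z^*$. Stationarity in $z_j$ involves only $\lambda_j,\dots,\lambda_T$. Downward induction therefore gives $\lambda_j=O(\eta^{4j})$. By compactness, this estimate is uniform in $P$.

Products of level $j$ occur only in group $j$. Hence, on $\mathcal M$,

$$
\operatorname{tr}W+\lambda^TF_P(z,\hat w(W))=\langle Q,W\rangle+a(z),
$$

where $a$ is affine and $Q=I+O(\eta)$. Fix $\eta$ so that $Q\succ0$ for all $P$.

Write $R=R(z)$ and $D=R(z)-R(z^*)$. The quadratic function $q(z)=\langle Q,R^TR\rangle+a(z)$ is stationary at $z^*$, so it equals $\varphi(z^*)+\langle Q,D^TD\rangle$. Consequently, on $\mathcal M$,

$$
\begin{aligned}
\operatorname{tr}W+\lambda^TF_P(z,\hat w(W))-\varphi(z^*)
&=\langle Q,W-R^TR\rangle+\langle Q,D^TD\rangle\\
&=\langle KQK^T,\mathbf X\rangle,
\end{aligned}
\qquad K=\begin{pmatrix}R(z^*)\\-I\end{pmatrix}. \tag{5.2}
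$$

A feasible point of (5.1) has $W\succeq R^TR$. So the unique optimal solution has $z=z^*$ and $W=R^TR$.

The first and last expressions in (5.2) are affine functions of $\mathbf X$ that agree on $\mathcal M$. Their difference is therefore a linear combination of the equations of $\mathcal M$. Together with $\lambda$, its coefficients form a dual optimal solution with slack matrix $KQK^T\succeq0$. Since $\mathcal M$ does not depend on $P$, the primal and dual solutions can be chosen bounded uniformly in $P$. Lemma 4.5 now gives a game with $d_1+d_2=O(r)$. ∎

*Proof of Theorem 5.1.* We write a short-step interior point method, as in [15], as a layered system. Let $\circ$ denote the coordinatewise product, and put

$$
\mu_j=4\Big(1-\frac1{8\sqrt k}\Big)^j.
$$

The iterate $(x,s,\theta)$ after step $j$ will satisfy

$$
\mathbf 1^Tx=1,\qquad s=P^Tx+\theta\mathbf 1,\qquad x,s>0,\qquad\|x\circ s-\mu_j\mathbf 1\|\le\mu_j/4. \tag{5.3}
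$$

For $j=0$, this holds with $x=\mathbf 1/k$ and $\theta=4k$. Given the iterate $(x,s,\theta)$ of step $j-1$, the next block $(h,x',s',\theta')$ is defined by

$$
x'=x+h,\qquad\mathbf 1^Tx'=1,\qquad s'=P^Tx'+\theta'\mathbf 1,\qquad s\circ h+x\circ s'=\mu_j\mathbf 1 .
$$

These are $3k+1$ equations with $2k$ products of level $j$. A solution of the corresponding homogeneous system has $0=h^Ts'=-\sum_is_ih_i^2/x_i$. So the system is nonsingular.

Put $g=s'-s$. Then $h^Tg=0$ and $s\circ h+x\circ g=\mu_j\mathbf 1-x\circ s$. The last vector has norm at most $\frac38\mu_{j-1}$. For orthogonal vectors $u,v$ we have $\|u\circ v\|\le\frac12\|u+v\|^2$. Applying this to $u=\sqrt{s/x}\circ h$ and $v=\sqrt{x/s}\circ g$ gives

$$
\|x'\circ s'-\mu_j\mathbf 1\|=\|h\circ g\|\le\frac{(\frac38\mu_{j-1})^2}{2\cdot\frac34\mu_{j-1}}\le\frac{\mu_j}4 .
$$

For $0\le\tau\le1$, we have

$$
(x+\tau h)\circ(s+\tau g)=(1-\tau)\,x\circ s+\tau\mu_j\mathbf 1+\tau^2\,h\circ g>0.
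$$

Thus $x',s'>0$, and (5.3) is preserved.

After $T=O(\sqrt k\log(k/\delta))$ steps, we have $\theta=x^Ts\le\frac54k\mu_T\le\delta$. Then $x$ is $\delta$-optimal. The layered system is regular and has $O(kT)=O(S)$ unknowns and products, so Lemma 5.3 applies. ∎

## 6. Examples

By Theorem 3.3, an algorithm whose central runs accept an odd number of test points has cost at least $N$. We apply this to three further problems. An SDP over a strictly feasible linear section of the density matrices of order $d$ is a game of format $d\times1$ with side constraints. It therefore costs $d-1$.

**Example 6.1 (Formulations that depend on the objective).** Let $\Pi\subset\mathbb R^N$ be a full-dimensional polytope. Computing $h(u)=\max_{v\in\Pi}u^Tv$ costs at least $N$.

Let $K$ be the normal cone at a vertex $v_0$. Choose a complete flag of faces $\{0\}=F_0\subset\dots\subset F_N=K$, and choose $r_i$ in the relative interior of $F_i$. Evaluate $u=\sum_ix_ir_i$ at a test point. If all signs are positive, then $u\in K$. Otherwise, let $i$ be the position of the first negative sign. A linear form that is nonnegative on $K$ and exposes $F_{i-1}$ is negative at $u$, so $u\notin K$. Hence the zero test $h(u)=u^Tv_0$ accepts exactly one test point.

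So an SDP of the above form from which $h(u)$ can be recovered has order at least $N+1$. This holds even if its objective and all its constraints are rational functions of $u$. For fixed constraints and an objective linear in $u$, it is the bound of [13].

**Example 6.2 (Pure and mixed strategies).** The value of a $p\times q$ matrix game can be computed at cost $p+q-2$. The pure maximin $\max_i\min_ja_{ij}$ costs exactly $pq-1$.

Indeed, take the $pq$ entries as inputs. The pure maximin is negative at $(2^q-1)^p$ test points, which is an odd number. Computing it and testing its sign therefore costs at least $pq$. Conversely, $pq-1$ comparisons suffice to compute it. Thus semidefinite games give no saving for this problem.

**Example 6.3 (Sums of square roots).** Computing $f(x)=\sqrt{x_1}+\dots+\sqrt{x_N}$ for positive $x$ costs exactly $N$, although $f$ is smooth there.

The $2^N$ conjugates of $f$ over $\mathbb R(x)$ are distinct. Hence $\sqrt{x_i}=r_i(x,f)$ for certain polynomials $r_i$ in $f$ with coefficients in $\mathbb R(x)$. Append the zero tests $r_i(x,f)^2=x_i$ to the algorithm. The positive test point passes all of them. No other test point does, because squares are nonnegative.

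Conversely, maximize $\sum_iW_{0i}$ over the density matrices $(W_{ij})_{0\le i,j\le N}$ with $W_{ii}=x_iW_{00}$ for $i\in[N]$. This SDP has order $N+1$ and optimal value $f(x)/(1+\sum_ix_i)$.

## 7. Outlook

We have determined the smallest semidefinite games, both general and symmetric, that solve a semidefinite program with a given solution bound. Two questions remain. We do not know whether games of exactly these sizes can also return an unbounded direction under the constraint qualification, as $G_M$ does. We also do not know whether the exponent $3/4$ in Theorem 5.1 can be lowered to $1/2$ at inverse polynomial accuracy.
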